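\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,array,microtype}
\usepackage[margin=2.75cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Simpson Conversion Beyond Parity]{Simpson Conversion Beyond Parity \\ in $\mathbf{2 \times 2 \times 2}$ Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine all triples $(A,B,C)$ of triangulations of the $3$-cube for which two positive $2\times2\times2$ contingency tables inducing $A$ and $B$ can have a sum inducing $C$. The parity criterion of Linusson and Stamps, which is complete when $A=B$, fails for exactly six symmetry classes of triples, all excluded by one new obstruction. Of the seventeen classes left undecided by their computer search, six are therefore impossible and eleven occur. Our proof of the classification uses no computer. It also identifies the pairs of shapes that a positive three-locus fitness landscape can have on the linear and logarithmic scales.
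\end{abstract}

\maketitle

\section{Introduction}

Two binary variables can be positively associated in each of two samples and negatively associated once the samples are pooled \cite{Simpson}. For $2\times2$ contingency tables, then, the signs of association in the parts put no restriction on the sign in the whole. With three binary variables this is no longer so. A generic $2\times2\times2$ table induces one of the $74$ triangulations of the cube, which records the signs of its six conditional associations together with some finer information. These triangulations are the \emph{shapes} used in \cite{BPS} to describe interactions among three genetic loci. Linusson and Stamps \cite{LS} discovered that the shapes of two samples do restrict the shape of their union.

Call a triple $(A,B,C)$ of triangulations \emph{feasible} if there are positive tables $F$ and $G$ such that $F$, $G$, and $F+G$ induce $A$, $B$, and $C$, respectively. Linusson and Stamps proved that a parity condition at the vertices of the cube is necessary for feasibility. They showed that it is sufficient when $A=B$ by finding an instance of every remaining case at random. Two samples will usually have different shapes, however, and here their search was inconclusive. Among the $4655$ symmetry classes of triples with $A\neq B$, they excluded $351$ by parity and found instances of $4287$. They asked whether the other $17$ are impossible or merely rare \cite[Section~6.2]{LS}.

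In this paper, we show that both answers occur: six of these classes are infeasible and eleven are feasible. Our main result, Theorem~\ref{thm:main}, characterises the feasible triples, and its proof has two halves. We first exhibit a second obstruction, in which the face diagonals of $A$, $B$, and $C$ form closed belts about the three axes of the cube. Unlike parity, it cannot be seen on the three faces at any one vertex. We then construct tables for every triple that avoids both obstructions. The constructions do not use the instances found in \cite{LS}, so they also replace the computer search in the case $A=B$ by a direct argument.

Apart from \cite{LS}, the closest earlier work that we know is that of Seigal and Mont\'ufar \cite{SM}, who describe the sums of three independence tables in terms of face diagonals. In our problem the summands range over full-dimensional regions instead. We handle them by making one summand very small, which turns the question into a comparison between the triangulations determined by the heights $F$ and by the heights $\log F$. That comparison is of interest for fitness landscapes, whose shapes depend on the scale of measurement. Crona, Krug, and Srivastava \cite{CKS} relate shapes to peak patterns, which do not depend on the scale. Theorem~\ref{thm:scale} says exactly how the shape of a positive three-locus landscape can change when logarithms are taken.

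Section~\ref{S:tables} recalls how tables induce triangulations, and Section~\ref{S:words} encodes the face diagonals of a triangulation by a word of three letters. The obstructions, the constructions, and the main theorem are in Section~\ref{S:main}. Section~\ref{S:further} gives two further consequences and some questions.

\section{Tables and Triangulations in Three Dimensions}\label{S:tables}

We write the vertices of the cube as $u=u_1u_2u_3\in\{0,1\}^3$, and we also use the coordinates $v_i=2u_i-1\in\{\pm1\}$. Throughout, $\{i,j,k\}=\{1,2,3\}$. A vertex is \emph{black} if $v_1v_2v_3=1$ and \emph{white} otherwise. The ends of a face diagonal have the same colour, which we call the colour of the diagonal.

A real function $f$ on the vertices has \emph{shape} $T$ if the upper envelope of the points $(u,f(u))$ projects to the triangulation $T$. A \emph{table} is a strictly positive function $F$ on the vertices, and it \emph{induces} $T$ if $\log F$ has shape $T$. Every $f$ can be written uniquely as
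\[
f=(\text{affine function})+z_1v_2v_3+z_2v_1v_3+z_3v_1v_2+z_0v_1v_2v_3,
\]
and we put $z(f)=(z_1,z_2,z_3;z_0)$. Up to normalisation, these are the interaction coordinates of \cite{BPS}. For $x\in\R^4$, we write $\hat x$ for the function with $z(\hat x)=x$ and no affine part.

Adding an affine function does not alter a shape. For each triangulation $T$ there is a nonempty open convex cone $K_T\subset\R^4$ such that $f$ has shape $T$ exactly when $z(f)\in K_T$. These $74$ cones are disjoint, and their union is dense; see \cite{BPS,DRS}. Since the cones are open, rational approximation and scaling show that any feasible triple can be realised by tables of positive integers.

On the face $v_i=\pm1$, the coefficient of $v_jv_k$ in $f$ is $z_i\pm z_0$. The shape of $f$ therefore cuts that face along the diagonal on which
\begin{equation}\label{E:diagonal}
v_jv_k=\operatorname{sign}(z_i\pm z_0).
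\end{equation}
When $f=\log F$, the number $4(z_i\pm z_0)$ is a conditional log odds ratio, so its sign is that of the $2\times2$ determinant of $F$ on the face.

We need a few facts from the list of triangulations in \cite[Table~5.1]{BPS} and \cite[Section~4 and Appendix~B]{LS}, whose numbering we keep. Under the $48$ symmetries of the cube, the triangulations fall into the six orbits shown in Table~\ref{T:types}. All except those of Type~I contain an interior diagonal. Those of Type~VI have a vertex that lies on three face diagonals.

\begin{table}[ht]
\caption{The six types of triangulations of the cube.}
\centering
\begin{tabular}{l|cccccc}
Type & I & II & III & IV & V & VI\\ \hline
Number of triangulations & 2 & 8 & 24 & 12 & 24 & 4\\
Pairs of opposite faces with non-parallel diagonals & 3 & 3 & 2 & 0 & 1 & 0
\end{tabular}
\label{T:types}
\end{table}

\section{The Correspondence Between Words and Triangulations}\label{S:words}

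Let $x\in\R^4$ be a vector for which none of the six numbers $x_i\pm x_0$ vanishes. The \emph{word} of $x$ has three letters, the $i$th being the compass direction of the point $(x_i,x_0)$ as defined in Table~\ref{T:letters}. By \eqref{E:diagonal}, all vectors in $K_T$ have the same word, which we call the word of $T$. It carries the same information as the face diagonals of $T$.

\begin{table}[ht]
\caption{The letter in position $i$ and the diagonals on the faces $v_i=\pm1$.}
\centering
\begin{tabular}{c|c|c|c|l}
Letter & Condition & $x_i-x_0$ & $x_i+x_0$ & Diagonals\\ \hline
$\w E$ & $x_i>|x_0|$ & $+$ & $+$ & parallel, one of each colour\\
$\w W$ & $x_i<-|x_0|$ & $-$ & $-$ & parallel, one of each colour\\
$\w N$ & $x_0>|x_i|$ & $-$ & $+$ & non-parallel, both black\\
$\w S$ & $x_0<-|x_i|$ & $+$ & $-$ & non-parallel, both white
\end{tabular}
\label{T:letters}
\end{table}

We call $\w N$ and $\w S$ \emph{vertical}. The strings that occur as words are those that do not contain both vertical letters. Each of them belongs to some triangulation, since the vectors having that word form a nonempty open set. The letters $\w E$ and $\w W$ are \emph{opposite}, as are $\w N$ and $\w S$. If $x$ has word $\gamma$, then $-x$ has the word $\overline\gamma$ made of the opposite letters.

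The symmetry group of the cube is generated by three kinds of maps:
\begin{itemize}
\item permutations of the coordinates, which permute the positions of a word;
\item the negation of two coordinates $v_j,v_k$, which negates $x_j,x_k$ and so exchanges $\w E$ with $\w W$ in positions $j$ and $k$;
\item the antipodal map, which negates $x_0$ and so exchanges $\w N$ with $\w S$.
\end{itemize}

\begin{lemma}\label{L:words}
\leavevmode
\begin{enumerate}
\item[(a)] A word with exactly one vertical letter belongs to a unique triangulation $T$, and every vector with that word lies in $K_T$.
\item[(b)] A word with exactly two vertical letters belongs to exactly two triangulations. Their interior diagonals are the two diagonals of the rectangle spanned by the pair of parallel face diagonals.
\item[(c)] If $T$ has word $\w{WWW}$, then $K_T$ contains vectors with $x_0$ of either sign.
\end{enumerate}
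\end{lemma}

\begin{proof}
(a) There are $24$ such words and $24$ triangulations of Type~V, so they correspond bijectively. The open convex set $K_T$ is then dense in the open convex set of vectors with the given word, and hence equal to it.

(b) The $12$ such words form one orbit and account for the $24$ triangulations of Type~III, so each belongs to two. It suffices to consider $\w{SSE}$, where $x_3>|x_1|,|x_2|$. The averages of $\hat x$ over the four interior diagonals are $x_3\pm(x_1+x_2)$ and $-x_3\pm(x_1-x_2)$. The first two belong to the diagonals of the rectangle $v_1v_2=1$, and the largest is one of these two. As the four diagonals have a common midpoint, the one in the triangulation has strictly the largest average. Both signs of $x_1+x_2$ occur, which proves the claim.

(c) A vertex on three face diagonals would satisfy $v_1v_2=v_1v_3=v_2v_3=-1$, which is impossible, so $T$ has Type~IV. The orbit of $\w{WWW}$ has four words, so three triangulations have this word. The antipodal map is an involution on these three and must fix one. It commutes with all symmetries, so it fixes every triangulation of Type~IV. Thus the open set $K_T$ is invariant under $x_0\mapsto-x_0$.
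\end{proof}

The parity condition of \cite{LS} is conveniently expressed by the following notion.

\begin{definition}
A collection of words \emph{shares an odd corner} if there is a vertex $v$ such that the words prescribe the same diagonals on the three faces containing $v$, and an odd number of these diagonals pass through $v$. The collection is \emph{compatible} if no two of its words have opposite letters in the same position.
\end{definition}

Opposite letters disagree on both of their faces, so words that share an odd corner are compatible. We say that a position \emph{contains} a letter if at least one word of the collection has that letter there.

\begin{lemma}\label{L:normal}
Consider a compatible collection of words. If they all have the same vertical letter in some position, then they share an odd corner. Otherwise, each position contains exactly one of $\w E$ and $\w W$, and the words share an odd corner if and only if an even number of positions contain $\w W$.

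In particular, a compatible collection that shares no odd corner can be moved by a symmetry to one in which no position contains $\w E$ and every position contains $\w W$.
\end{lemma}

\begin{proof}
Suppose all the words give the sign $s_i$ to $x_i+v_ix_0$, for $i=1,2,3$. By \eqref{E:diagonal}, the diagonal on the $i$th face at $v$ misses $v$ exactly when $s_iv_jv_k=-1$. The product of these three quantities is $s_1s_2s_3$. Hence an odd number of the diagonals pass through $v$ if and only if $s_1s_2s_3=1$.

By compatibility, each position contains either one letter or two non-opposite letters. Table~\ref{T:letters} shows that $v_i$ can then be chosen so that a common sign $s_i$ exists. If the position contains only a vertical letter, both values of $s_i$ are available. If it contains $\w E$, then $s_i=1$, and if it contains $\w W$, then $s_i=-1$. This proves the first two assertions. If no odd corner is shared, then zero or two positions contain $\w E$, and negating the corresponding coordinates gives the last assertion.
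\end{proof}

\section{Conversion from Two Triangulations}\label{S:main}

We now turn to the feasibility of a triple $(A,B,C)$. Its words will be denoted by $\alpha$, $\beta$, and $\gamma$, respectively. Feasibility is unaffected by the symmetries of the cube and by exchanging $A$ with $B$. A \emph{class} of triples is an orbit under these operations, as in the count of \cite{LS}.

\subsection{Two Obstructions}

The first obstruction is that of Linusson and Stamps \cite[Section~5.1]{LS}. We include a condensed form of their argument. A similar factorisation appears in \cite{SM}.

\begin{lemma}[Linusson--Stamps]\label{L:parity}
If $\alpha$, $\beta$, and $\overline\gamma$ share an odd corner, then $(A,B,C)$ is infeasible.
\end{lemma}

\begin{proof}
Suppose $F$ and $G$ realise the triple, and let $v$ be the corner. Write $v^j$ and $v^{jk}$ for the vertices obtained from $v$ by negating the indicated coordinates. The quantity
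\[
\Delta_{jk}(F)=\frac{F(v^{jk})}{F(v)}-\frac{F(v^j)}{F(v)}\cdot\frac{F(v^k)}{F(v)}
\]
is positive if the diagonal of the corresponding face passes through $v$, and negative otherwise. Put $\lambda=F(v)/(F(v)+G(v))$ and $d_j=F(v^j)/F(v)-G(v^j)/G(v)$. Then
\[
\Delta_{jk}(F+G)=\lambda\Delta_{jk}(F)+(1-\lambda)\Delta_{jk}(G)+\lambda(1-\lambda)d_jd_k.
\]
On each of the three faces, $\Delta_{jk}(F)$ and $\Delta_{jk}(G)$ have one sign and $\Delta_{jk}(F+G)$ has the other. So $d_jd_k<0$ if the diagonal of $A$ passes through $v$, and $d_jd_k>0$ if it does not. The product of these three numbers is therefore negative, yet it equals $(d_1d_2d_3)^2$.
\end{proof}

The second obstruction concerns four faces of each triangulation.

\begin{definition}
A triangulation has a \emph{black belt about axis $i$} if its diagonals on the four faces parallel to the $i$th axis are all black. Equivalently, its word has $\w N$ in positions $j$ and $k$. \emph{White belts} are defined likewise, with $\w S$. A triple $(A,B,C)$ is \emph{belted} if $A$ and $B$ have belts of one colour about two different axes, and $C$ has a belt of the other colour about the third axis.
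\end{definition}

The four diagonals of a belt form a closed zigzag around the cube.

\begin{lemma}\label{L:belt}
Every belted triple is infeasible.
\end{lemma}

\begin{proof}
Suppose $F$, $G$, and $H=F+G$ realise a belted triple. By symmetry, we may assume that $A$ has a black belt about axis~1, $B$ has a black belt about axis~2, and $C$ has a white belt about axis~3. Using the coordinates $v$, consider the four ratios
\[
r(v_2,v_3)=F(1,v_2,v_3)/F(-1,v_2,v_3).
\]
The four black diagonals of the belt say precisely that each of $r(1,1)$ and $r(-1,-1)$ exceeds each of $r(1,-1)$ and $r(-1,1)$. Choose $\theta_1>0$ strictly between the two groups. Then
\begin{equation}\label{E:beltF}
v_2v_3\bigl(F(1,v_2,v_3)-\theta_1F(-1,v_2,v_3)\bigr)>0\quad\text{for all }v_2,v_3.
\end{equation}
In the same way, there are $\theta_2,\theta_3>0$ such that
\begin{align}
v_1v_3\bigl(G(v_1,1,v_3)-\theta_2G(v_1,-1,v_3)\bigr)&>0\quad\text{for all }v_1,v_3,\label{E:beltG}\\
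v_1v_2\bigl(H(v_1,v_2,1)-\theta_3H(v_1,v_2,-1)\bigr)&<0\quad\text{for all }v_1,v_2.\label{E:beltH}
\end{align}
Because the three thresholds belong to different axes, they can be built into a single linear form. Set $\omega_i(1)=1$ and $\omega_i(-1)=\theta_i$, and define
\[
L(Q)=\sum_v v_1v_2v_3\,\omega_1(v_1)\,\omega_2(v_2)\,\omega_3(v_3)\,Q(v).
\]
Summing over $v_1$ first expresses $L(F)$ as a positive combination of the four quantities in \eqref{E:beltF}, so $L(F)>0$. Summing over $v_2$ first gives $L(G)>0$ by \eqref{E:beltG}. Summing over $v_3$ first gives $L(H)<0$ by \eqref{E:beltH}. This contradicts $L(H)=L(F)+L(G)$.
\end{proof}

\subsection{Infeasible Triples}

Some belted triples are already excluded by Lemma~\ref{L:parity}. We next identify those that are not.

\begin{proposition}\label{P:six}
The belted triples for which $\alpha$, $\beta$, and $\overline\gamma$ share no odd corner are, up to symmetry, those with
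\begin{equation}\label{E:standard}
(\alpha,\beta,\gamma)=(\w{WNN},\w{NWN},\w{SSE}).
\end{equation}
There are $384$ such ordered triples in all, and they form six classes.
\end{proposition}

\begin{proof}
After a symmetry, a belted triple has $(\alpha,\beta,\overline\gamma)=({*}\w{NN},\w N{*}\w N,\w{NN}{*})$, where each star is one of $\w E$, $\w W$, and $\w N$. These words are compatible. By Lemma~\ref{L:normal}, they share no odd corner exactly when no star is $\w N$ and an odd number of stars are $\w W$. The four such choices are all symmetric to \eqref{E:standard}.

Allowing for the two colours and the six orders of the axes, we obtain $48$ triples of words. They form one orbit, on which the symmetry group therefore acts freely. By Lemma~\ref{L:words}(b), each belongs to eight triples of triangulations. Thus there are $384$ ordered triples, and each is symmetric to exactly one of the eight with the words \eqref{E:standard}.

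Let $\sigma$ exchange the first two coordinates. On these eight representatives, the exchange of $A$ and $B$ acts by $(A,B,C)\mapsto(\sigma B,\sigma A,\sigma C)$. The interior diagonal of $C$ joins $000$ to $111$ or $001$ to $110$, so $\sigma C=C$ by Lemma~\ref{L:words}(b). The four representatives with $B=\sigma A$ are thus fixed, and the other four are exchanged in pairs. This leaves six classes.
\end{proof}

\begin{example}\label{Ex:six}
Table~\ref{T:six} translates \eqref{E:standard} into the notation of \cite{BPS,LS}. The six classes are represented by
\[
(14,13,30),\ (14,15,30),\ (16,15,30),\ (14,13,34),\ (14,15,34),\ (16,15,34).
\]
The faces on which $A$ and $B$ agree and $C$ differs are the three faces at $000$. No diagonal of $A$ passes through that vertex, so parity raises no objection. Nevertheless, two samples with the signs in the first two rows never have a union with the signs in the third.

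\begin{table}[ht]
\caption{Signs of the conditional associations in the six new infeasible classes.}
\centering
\small
\begin{tabular}{c|c|c|cc|cc|cc}
 & Word & Numbers & $u_1=0$ & $u_1=1$ & $u_2=0$ & $u_2=1$ & $u_3=0$ & $u_3=1$\\ \hline
$A$ & $\w{WNN}$ & 14, 16 & $-$ & $-$ & $-$ & $+$ & $-$ & $+$\\
$B$ & $\w{NWN}$ & 13, 15 & $-$ & $+$ & $-$ & $-$ & $-$ & $+$\\
$C$ & $\w{SSE}$ & 30, 34 & $+$ & $-$ & $+$ & $-$ & $+$ & $+$
\end{tabular}
\label{T:six}
\end{table}
\end{example}

\subsection{Feasible Triples}\label{S:feasible}

Adding a small multiple of $F$ to a nearly constant table changes the logarithm of that table, to first order, by a multiple of $F$ itself. We are thus led to the set
\[
M_A=\text{the closure of }\{z(F)\mid F\text{ induces }A\}\subseteq\R^4.
\]
Note that $z$ is applied here to $F$, whereas the condition of inducing $A$ concerns $\log F$.

\begin{lemma}\label{L:small}
\leavevmode
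\begin{enumerate}
\item[(a)] If $M_A$ meets $K_C$, then $(A,B,C)$ is feasible for every $B$.
\item[(b)] If $M_A$ meets $-K_B$, then a constant table is the sum of tables inducing $A$ and $B$.
\item[(c)] If a constant table is the sum of tables inducing $A$ and $B$, then $(A,B,C)$ is feasible for every $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $K_C$ is open, some $F$ inducing $A$ has $z(F)\in K_C$. Choose a function $g$ of shape $B$ so small that $z(F+g)\in K_C$. The tables $\eps F$ and $e^{\eps g}$ induce $A$ and $B$. Since
\[
\log(\eps F+e^{\eps g})=\eps(F+g)+O(\eps^2),
\]
their sum induces $C$ for small $\eps>0$.

(b) Take $F$ inducing $A$ with $-z(F)\in K_B$. We have $\log(1-\eps F)=-\eps F+O(\eps^2)$, so $1-\eps F$ is a table inducing $B$ for small $\eps>0$.

(c) Scale the two tables so that $F+G=1$, and let $h$ have shape $C$. For small $\eps>0$, the function $e^{\eps h}-F$ is close to $G$, so it is a table inducing $B$. Its sum with $F$ induces $C$.
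\end{proof}

It remains to show that $M_A$ is large. One configuration has to be set aside: we call an ordered pair of words \emph{exceptional} if it is symmetric to $(\w{WNN},\w{NWW})$. Counting vertical letters shows that a pair and its reverse are never both exceptional.

\begin{proposition}\label{P:key}
Let $A$ have word $\alpha$, and let $x\in\R^4$ be such that $-x$ has word $\delta$. If $\alpha$ and $\delta$ share no odd corner and $(\alpha,\delta)$ is not exceptional, then $x\in M_A$.
\end{proposition}

\begin{proof}
The statement is invariant under the symmetries of the cube. We distinguish four cases.

\smallskip
\emph{Case 1: $\alpha$ and $\delta$ are not compatible.} Then $A$ and $x$ have the same letter in some position, say the third. For $y\in K_A$, the two numbers
\[
\rho_\pm=\frac{y_3\pm y_0}{x_3\pm x_0}
\]
are positive, and since $K_A$ is open we can choose $y$ so that they are distinct. Let $\rho$ be the function equal to $\rho_\pm$ on the face $v_3=\pm1$, and let $q=\hat x+c_1v_1+c_2v_2$. On that face, the coefficient of $v_1v_2$ in $\rho q$ is $\rho_\pm(x_3\pm x_0)=y_3\pm y_0$. Hence $z_3(\rho q)=y_3$ and $z_0(\rho q)=y_0$. The constants $c_1$ and $c_2$ contribute $c_1(\rho_+-\rho_-)/2$ to $z_2(\rho q)$ and $c_2(\rho_+-\rho_-)/2$ to $z_1(\rho q)$, so they can be chosen to give $z(\rho q)=y$. Put
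\[
F_\eps=\frac{e^{\eps\rho q}}{\eps\rho}=\frac1{\eps\rho}+q+O(\eps).
\]
Every function of $v_3$ alone is affine. Thus $z(\log F_\eps)=\eps y\in K_A$, while $z(F_\eps)\to z(q)=x$ as $\eps\to0^+$.

\smallskip
In the remaining cases the two words are compatible. By Lemma~\ref{L:normal}, we may assume that neither contains $\w E$ and that in every position at least one of them has $\w W$.

\smallskip
\emph{Case 2: $\delta=\w{WWW}$.} Here $x_i>|x_0|$ for all $i$. As $M_A$ is closed, we may assume $x_0\neq0$. The function
\[
P=\frac{x_1x_2x_3}{x_0^2}\prod_{i=1}^3\Bigl(1+\frac{x_0}{x_i}v_i\Bigr)
\]
is positive, has affine logarithm, and satisfies $z(P)=x$. For any $y\in K_A$, the tables $Pe^{\eps\hat y}$ induce $A$ and tend to $P$ as $\eps\to0^+$.

\smallskip
From now on $\delta$ has a vertical letter. Using the antipodal map, we may assume that this letter is $\w N$, so that $x_0<0$.

\smallskip
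\emph{Case 3: $\alpha$ does not contain $\w N$.} Then $\alpha$ contains $\w S$ or equals $\w{WWW}$. Either way $K_A$ contains a vector $y$ with $y_0<0$, by Lemma~\ref{L:words}(c) in the latter event. Rescale it so that $y_0=x_0$. The absence of $\w E$ from $\alpha$ and $\delta$ gives $y_i<|x_0|$ and $x_i>-|x_0|$. The presence of $\w W$ in position $i$ gives $y_i<-|x_0|$ or $x_i>|x_0|$. It follows that $x_i>y_i$ for $i=1,2,3$, so there are $c_1,c_2,c_3>0$ with $c_jc_k=x_i-y_i$. For small $\eps>0$, the table
\[
F_\eps=\eps^{-2}e^{\eps^2\hat y}\prod_{i=1}^3(1+\eps c_iv_i)
\]
has $z(\log F_\eps)=\eps^2y$ and so induces $A$. Expanding, we find
\[
F_\eps=(\text{affine function})+\hat y+c_2c_3v_2v_3+c_1c_3v_1v_3+c_1c_2v_1v_2+O(\eps).
\]
Therefore $z(F_\eps)\to x$.

\smallskip
\emph{Case 4: $\alpha$ contains $\w N$.} Both words now contain $\w N$, and never in the same position. If $\alpha$ contained it twice, the pair would be exceptional. After permuting the positions, we therefore have $\alpha=\w{NWW}$. The word of $x$ begins with $\w E$, and its other letters are $\w E$ or $\w S$. Put $d_i=4(x_i-x_0)$ and $m=8x_0$. Then $d_1,d_2,d_3>0$ and $d_1+m=4(x_1+x_0)>0$. For all $\eta$ and $R$, the function
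\[
F=\eta+Ru_1+u_2+u_3+d_1u_2u_3+d_2u_1u_3+d_3u_1u_2+mu_1u_2u_3
\]
satisfies $z(F)=x$. When $\eta=0$, its values are
\begin{gather*}
F_{000}=0,\qquad F_{100}=R,\qquad F_{010}=F_{001}=1,\qquad F_{011}=2+d_1,\\
F_{101}=R+1+d_2,\qquad F_{110}=R+1+d_3,\qquad F_{111}=R+2+d_1+d_2+d_3+m.
\end{gather*}
The determinants on the faces $u_1=0$, $u_2=0$, and $u_3=0$ are $-1$, $-R$, and $-R$. As $R\to\infty$, those on the opposite faces are
\begin{align*}
F_{100}F_{111}-F_{110}F_{101}&=(d_1+m)R+O(1),\\
F_{010}F_{111}-F_{110}F_{011}&=-(1+d_1)R+O(1),\\
F_{001}F_{111}-F_{101}F_{011}&=-(1+d_1)R+O(1).
\end{align*}
Fix a large $R$, and then a small $\eta>0$. The function $F$ is now positive, and $z(\log F)$ has word $\w{NWW}$. By Lemma~\ref{L:words}(a), $F$ induces $A$.
\end{proof}

An exceptional pair can be handled by a summand concentrated on one cell.

\begin{lemma}\label{L:spike}
If $(\alpha,\overline\gamma)$ is exceptional, then $(A,B,C)$ is feasible for every $B$.
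\end{lemma}

\begin{proof}
We may assume that $\alpha=\w{WNN}$ and $\gamma=\w{SEE}$. Let $F$ and $G$ induce $A$ and $B$, and obtain $F'$ from $F$ by adding a large number $R$ to the entry at $000$. The determinants on the three faces $u_i=0$ become positive, and those on the faces $u_i=1$ keep their signs $-,+,+$. Hence $F'$ induces $C$ by Lemma~\ref{L:words}(a). The tables
\[
G_\eps(u)=R\,\eps^{u_1+u_2+u_3}\,G(u)/G_{000}
\]
all induce $B$, and $F+G_\eps\to F'$ as $\eps\to0^+$. So $F+G_\eps$ induces $C$ for small $\eps$.
\end{proof}

These constructions reach every triple that the two obstructions allow.

\begin{theorem}\label{thm:main}
Let $A$, $B$, and $C$ be triangulations of the $3$-cube. There are positive tables $F$ and $G$ such that $F$, $G$, and $F+G$ induce $A$, $B$, and $C$, respectively, if and only if neither of the following holds.
\begin{enumerate}
\item[(i)] On the three faces at some vertex, $A$ and $B$ have the same diagonals, an odd number of which pass through the vertex, and $C$ has the other diagonal on each of these faces.
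\item[(ii)] $A$ and $B$ have belts of one colour about two different axes, and $C$ has a belt of the other colour about the third axis.
\end{enumerate}
Exactly six classes of triples satisfy \textup{(ii)} but not \textup{(i)}.
\end{theorem}

\begin{proof}
Condition (i) says that $\alpha$, $\beta$, and $\delta=\overline\gamma$ share an odd corner. By Lemmas~\ref{L:parity} and~\ref{L:belt}, each of (i) and (ii) makes the triple infeasible. The count is Proposition~\ref{P:six}.

Conversely, suppose that $(A,B,C)$ is infeasible. We claim that every two of $\alpha$, $\beta$, and $\delta$ share an odd corner. The pair $(\alpha,\delta)$ is not exceptional, by Lemma~\ref{L:spike}. If it shared no odd corner, Proposition~\ref{P:key} would give $K_C\subseteq M_A$, contrary to Lemma~\ref{L:small}(a). The same reasoning applies to $(\beta,\delta)$. If $\alpha$ and $\beta$ shared no odd corner, we could apply Proposition~\ref{P:key} to whichever of $(\alpha,\beta)$ and $(\beta,\alpha)$ is not exceptional. This would give $-K_B\subseteq M_A$ or $-K_A\subseteq M_B$, contrary to parts (b) and (c) of Lemma~\ref{L:small}. The claim follows, and in particular the three words are compatible.

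Assume that (i) fails. By Lemma~\ref{L:normal}, we may arrange that none of the three words contains $\w E$ and that every position contains $\w W$. Any two of the words must then have the same vertical letter in some position. Otherwise those two alone would have a $\w W$ in all three positions, and by Lemma~\ref{L:normal} they would share no odd corner. The positions obtained from the three pairs are distinct, because no position is vertical in all three words. Since a word cannot contain both $\w N$ and $\w S$, the same vertical letter occurs throughout. After a further symmetry,
\[
(\alpha,\beta,\delta)=(\w{WNN},\w{NWN},\w{NNW}).
\]
Thus $\gamma=\w{SSE}$, and (ii) holds.
\end{proof}

The triples in Proposition~\ref{P:six} have $A\ne B$, so for $A=B$ we recover the characterisation in \cite{LS}. For $A\neq B$, we can combine Theorem~\ref{thm:main} with the enumeration in \cite[Section~6.2]{LS} quoted in the introduction. Our six classes are neither excluded by parity nor realised by any tables, so they are among the seventeen left open there.

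\begin{corollary}
Of the seventeen classes left undecided in \cite{LS}, the six in Example~\ref{Ex:six} are infeasible and the other eleven are feasible. Altogether, $4298$ of the $4655$ classes with $A\neq B$ are feasible. \qed
\end{corollary}

The theorem shows that the interior diagonals play no part in feasibility. It also shows that none of the twelve diagonals in Lemma~\ref{L:belt} can be omitted from the hypothesis. Indeed, start from $(\alpha,\beta,\overline\gamma)=(\w{WNN},\w{NWN},\w{NNW})$ and flip one of the twelve. One $\w N$ becomes $\w E$ or $\w W$, and that word no longer has a belt. The three words are then either incompatible or still have a $\w W$ in every position. They share no odd corner, so any triple with these words is feasible.

\section{Further Consequences \& Open Questions}\label{S:further}

\subsection{Pairs That Allow Every Conversion}

We can now say when the shapes of two samples give no information about the shape of their union.

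\begin{corollary}\label{C:all}
For triangulations $A$ and $B$ of the $3$-cube, the following are equivalent.
\begin{enumerate}
\item[(a)] The words of $A$ and $B$ share no odd corner.
\item[(b)] A constant table is the sum of tables inducing $A$ and $B$.
\item[(c)] The triple $(A,B,C)$ is feasible for all $74$ triangulations $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (a) holds, Proposition~\ref{P:key} applies to at least one of $(\alpha,\beta)$ and $(\beta,\alpha)$, and Lemma~\ref{L:small}(b) gives (b). Lemma~\ref{L:small}(c) shows that (b) implies (c). If (a) fails, Lemma~\ref{L:parity} excludes every $C$ with word $\overline\alpha$.
\end{proof}

\begin{example}
The following tables add up to $20$ in every cell.
\begin{center}
\begin{tabular}{c|cccccccc}
 & 000 & 100 & 010 & 001 & 110 & 101 & 011 & 111\\ \hline
$F$ & 1 & 10 & 3 & 5 & 13 & 13 & 13 & 17\\
$G$ & 19 & 10 & 17 & 15 & 7 & 7 & 7 & 3
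\end{tabular}
\end{center}
With the faces ordered as in Table~\ref{T:six}, their determinants are
\[
(-2,\,1,\,-37,\,-118,\,-17,\,-84)\quad\text{and}\quad(-122,\,-19,\,-17,\,2,\,-37,\,-4).
\]
Their words are thus $\w{NWW}$ and $\w{WNW}$, so they induce Triangulations~47 and~48. Although they agree in four of the six conditional associations, arbitrarily small changes to $G$ make the sum induce any prescribed triangulation.
\end{example}

\subsection{Linear and Logarithmic Scales}

Regard a table $F$ as a fitness landscape on three biallelic loci. Its shape can be computed from $F$ or from $\log F$. The two results are constrained by parity and by one further rule, which also shows that the exception in Proposition~\ref{P:key} is necessary.

\begin{theorem}\label{thm:scale}
Let $A$ and $C$ be triangulations of the $3$-cube with words $\alpha$ and $\gamma$. There is a positive function $F$ such that $\log F$ has shape $A$ and $F$ has shape $C$ if and only if $\alpha$ and $\overline\gamma$ share no odd corner and $(\alpha,\overline\gamma)$ is not exceptional. The second condition excludes exactly one further symmetry class of ordered pairs $(A,C)$.
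\end{theorem}

\begin{proof}
Since $K_C$ is open, such an $F$ exists exactly when $M_A$ meets $K_C$. The conditions are therefore sufficient by Proposition~\ref{P:key}.

Suppose that $F$ exists. Then $(A,A,C)$ is feasible by Lemma~\ref{L:small}(a), so $\alpha$ and $\overline\gamma$ share no odd corner by Lemma~\ref{L:parity}. If the pair were exceptional, we could assume $\alpha=\w{WNN}$ and $\gamma=\w{SEE}$. Then $A$ has a black belt about axis~1, so \eqref{E:beltF} holds for some $\theta_1>0$. Adding its four inequalities gives
\[
z_1(F)+z_0(F)>\theta_1\bigl(z_1(F)-z_0(F)\bigr).
\]
But $\gamma$ begins with $\w S$, so the left side is negative and the right side is positive. This is a contradiction.

Finally, exceptional pairs share no odd corner, by Lemma~\ref{L:normal}. By Lemma~\ref{L:words}, one triangulation has word $\w{SEE}$ and two have word $\w{WNN}$. The interior diagonals of the latter join $010$ to $101$ and $001$ to $110$. Exchanging the last two coordinates swaps these two triangulations and fixes the first, so the exceptional pairs give a single class.
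\end{proof}

According to \cite[Section~5]{LS}, $112$ of the $167$ symmetry classes of ordered pairs satisfy the parity condition. Hence exactly $111$ classes arise from a change between the two scales.

\subsection{Open Questions}

The tables in Section~\ref{S:feasible} come from limiting arguments, so they say little about how often a feasible triple occurs. What is the least probability of a feasible class when $F$ and $G$ are sampled as in \cite{LS}? What is the smallest total count with which every feasible triple can be realised in positive integers? One could also ask for a quantitative form of Lemma~\ref{L:belt}. If eleven of its twelve conditional log odds ratios have the prescribed signs and magnitude at least $c$, how far must the twelfth lie on the other side of zero?

\end{document}
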